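# Generalized Metropolis–Hastings Sampling with Little or No Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian assisted Metropolis sampling (HAMS) of Song and Tan can be run with $k$ Gaussian variables per iteration for a $k$-dimensional target. We study how far this number can be reduced in their generalized Metropolis–Hastings framework, for volume-preserving proposals. Suppose that a sampler uses $r$ Gaussian variables per iteration, has rejection rate $p$, and has auxiliary variables independent of the target variable, with a total energy of finite variance. Then the asymptotic effective sample size per iteration for the potential $U$ is at most $\{r/2+\min(p,c_*)\}/\mathrm{Var}(U)$, where $c_*\approx0.552$. Reversibility is not assumed, and the constants $1/2$ and $c_*$ are sharp. We then construct a sampler with $r=0$, whose only randomness lies in accepting or rejecting deterministic proposals. For smooth, strongly log-concave targets with $k\ge3$ and bounded condition number, it attains the order of the bound. From any fixed point within $O(\sqrt k)$ of the mode, it reaches Wasserstein error $\delta\le1/4$ in $O(k\log(k/\delta))$ iterations, which is optimal among noise-free samplers. The map applied upon rejection has order three. If that map is an involution, as momentum negation is, a time-homogeneous noise-free sampler needs exponentially many iterations in $k$.

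## 1 Introduction

Markov chain Monte Carlo (MCMC) algorithms for a density $\pi(x)\propto\exp\{-U(x)\}$ on $\mathbb R^k$ usually draw on two sources of randomness. One is the noise in the proposal, typically a Gaussian vector. The other is the decision to accept or reject. The first is commonly viewed as the means of exploration, and the second as a correction.

Two features of the work of Song and Tan (2020) lead to the question of how much noise is needed. Their algorithms HAMS-A and HAMS-B use $k$ Gaussian variables per iteration, whereas the underdamped Langevin sampler of Bussi and Parrinello (2007) uses $2k$. Moreover, their generalized Metropolis–Hastings (GMH) framework allows a rejection to be followed by any map $J$ that preserves volume and the target density. The samplers they implement take $J$ to be momentum negation, but the framework does not require $J^2=I$.

This article makes three contributions. First, we prove a sharp lower bound on the Monte Carlo variance of GMH samplers with volume-preserving proposals, in terms of the number of Gaussian variables and the rejection rate. The bound holds however much momentum is carried over and however many gradients are evaluated.

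Second, we construct a sampler with no proposal noise. For strongly log-concave targets with $k\ge3$ and bounded condition number, its autocorrelation time is $O(k)$, as for random walk Metropolis with fresh Gaussian noise. It also converges exponentially in Wasserstein distance from a deterministic initial state. Both rates are of optimal order in $k$ among noise-free samplers.

Third, we show that the freedom to choose $J$ is essential. Our sampler has $J^3=I$. With $J^2=I$, the number of iterations needed by a time-homogeneous noise-free sampler grows exponentially in $k$ on the same targets.

**Notation.** The letters $c,C$ denote positive absolute constants, which may change between occurrences. Write $\sigma$ for the uniform distribution on the unit sphere $\mathbb S^{k-1}$, $W_1$ for the Wasserstein distance of order one, and $\|\cdot\|$ for an $L^2$ norm. Several results assume that $U$ is twice continuously differentiable and
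$$\kappa^{-1}I\le\nabla^2U(x)\le I\qquad\text{for all }x. \tag{1}$$
A potential with $\mu I\le\nabla^2U\le LI$ takes this form after rescaling, with $\kappa=L/\mu$. Distances are measured on this scale, and $x_*$ denotes the mode. For a stationary chain, let
$$\tau_n(f)=\frac{n\,\mathrm{Var}\{n^{-1}\sum_{t=1}^nf(x_t)\}}{\mathrm{Var}(f)},$$
so that $n/\tau_n(f)$ is the effective sample size (ESS).

## 2 Related methods

We use the involutive form of Metropolis sampling (Tierney, 1998; Andrieu et al., 2020). The state $y$ consists of $x$ and any auxiliary variables. It ranges over a standard Borel space with a $\sigma$-finite measure, called volume, and its target density is proportional to $\exp\{-H(y)\}$ with $H$ finite. For $\zeta\in\mathbb R^r$, put $G(y,\zeta)=H(y)+|\zeta|^2/2$.

Let $S$ be a volume-preserving map of $(y,\zeta)$ with $S^2=I$. Let $J$ be a volume-preserving bijection of the state space with $H\circ J=H$.

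*GMH with $r$ noise variables.*

- Draw $\zeta\sim\mathcal N(0,I_r)$. Compute $(y',\zeta')=S(y_0,\zeta)$ and $\Delta=G(y',\zeta')-G(y_0,\zeta)$.
- With probability $\min(1,e^{-\Delta})$, accept and put $y_1=Jy'$. Otherwise put $y_1=Jy_0$.

Throughout, a GMH sampler means an algorithm of this form. We call it *noise-free* if $r=0$. The maps may depend on the target in any way. Proposals that require a Jacobian factor in the acceptance probability are not covered.

Random walk Metropolis has $S(x,\zeta)=(x+\epsilon\zeta,-\zeta)$ and $r=k$. The Metropolis-adjusted Langevin algorithm and Hamiltonian Monte Carlo (HMC) also have $r=k$, with $S$ given by leapfrog steps followed by negation.

For HAMS, $J$ negates the momentum, and $S$ sends $(x_0,u_0,\zeta)$ to $(x^*,-u^*,-\zeta^*)$, where $\zeta^*$ is the backward noise of Song and Tan. This map preserves volume because it is a composition of shears and orthogonal maps. Here $r=k$ for HAMS-A/B, and $r=2k$ for the versions with nonsingular noise variance, studied further in Song and Tan (2021). Letting $(S,J,r)$ follow a deterministic schedule also covers blockwise updates and separate momentum refreshment.

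For reversible Metropolis chains, Caracciolo et al. (1994) bounded the autocorrelation time of the energy from below by a multiple of its variance. Neal (2003) and Betancourt and Girolami (2015) discussed the related difficulty in hierarchical models. The passage from small steps to slow mixing uses reversibility: an irreversible chain can sometimes travel the same distance in the square root of the time (Diaconis et al., 2000). Section 3 shows that GMH cannot gain in this way for the energy.

Murray and Elliott (2012) and Neal (2012) rewrote MCMC updates as deterministic, measure-preserving maps on a larger space. Chen et al. (2011) proved consistency of averages for chains driven by completely uniformly distributed sequences. The zigzag process is ergodic without refreshment under mild conditions (Bierkens et al., 2019), but it draws continuous event times. We are not aware of an earlier rate of optimal order for a continuous target when the acceptance decisions are the only randomness.

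## 3 Lower bounds

### 3.1 Noise, rejections and effective sample size

Define
$$c_*=\max_{s>0}\frac{s^2}{2\sinh s}=0.552\ldots$$
All proofs are given in the Supplement.

**Proposition 1.** *Run a GMH sampler from its target distribution, and suppose that $0<\mathrm{Var}(H)<\infty$. Let iteration $t$ use $r_t$ noise variables and have rejection probability $p_t$. For square-integrable $f$, let $\hat f=\sum_{t=0}^nw_tf(y_t)$, with nonrandom weights summing to one. Then*
$$\mathrm{Var}(\hat f)\ \ge\ \frac{\mathrm{Cov}(f,H)^2}{\mathrm{Var}(H)+\sum_{t=1}^n\{r_t/2+\min(p_t,c_*)\}}. \tag{2}$$

Inequality (2) is a Cramér–Rao bound for the temperature. The same maps $S$ and $J$ sample from $e^{-\beta H}$ if the noise variance is changed to $1/\beta$ and $\Delta$ to $\beta\Delta$. Hence, apart from the initial state, the chain can learn $\beta$ only from its noise and its acceptance decisions. At $\beta=1$, a Gaussian variable carries Fisher information $1/2$, and a decision carries at most $\min(p_t,c_*)$.

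Cramér–Rao bounds on path space are known in sensitivity analysis and statistical physics (Dupuis et al., 2016; Dechant and Sasa, 2020). The point here is that the information is bounded uniformly over the choice of $S$ and $J$.

**Corollary 1.** *In Proposition 1, let the sampler be time-homogeneous. Let $y=(x,u)$, with a product volume and $H(x,u)=U(x)+H_0(u)$. Then for every nonconstant $f\in L^2(\pi)$,*
$$\liminf_{n\to\infty}\tau_n(f)\ \ge\ \frac{\mathrm{Cov}(f,U)^2}{\mathrm{Var}(f)\,\{r/2+\min(p,c_*)\}}, \tag{3}$$
*with $0/0$ read as $0$. Under (1), in particular,*
$$\liminf_{n\to\infty}\tau_n(U)\ \ge\ \frac{k}{(1+\kappa)(r/2+c_*)}. \tag{4}$$

The dimension of $u$ does not appear, so a larger supply of auxiliary variables cannot replace noise. By (4), an ESS per iteration that stays bounded away from zero requires $r$ of order $k$ when $\kappa$ is bounded. In this sense the noise used by HAMS-A/B can be reduced by at most a constant factor. By (3), a sampler that is both rejection-free and noise-free has $\tau_n(U)\to\infty$ for nonconstant $U$.

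### 3.2 Samplers without noise

With $r=0$ and $p>0$, the bound (4) still permits an autocorrelation time of order $k$. A stationary analysis alone would not settle the matter, because a random initial state contains infinitely many random digits. We therefore also consider fixed initial states. The law of $x_n$ then has finite support, so we measure its error in $W_1$.

**Proposition 2.** *Assume (1). If a noise-free GMH sampler, started from a fixed state, satisfies $W_1(\mathrm{law}(x_n),\pi)\le\delta$, then*
$$n\ \ge\ k\log_2\frac{\sqrt k}{4\delta}-1. \tag{5}$$
*If in addition the sampler is time-homogeneous and $J^2=I$, then*
$$8n+2\ \ge\ \Big(\frac{\sqrt k}{4\delta}\Big)^k. \tag{6}$$

## 4 Proposed method

We now construct a noise-free sampler that matches (4) and (5) for bounded $\kappa$.

### 4.1 Construction

The sampler carries two unit momenta $u$ and $w$. When a step along one of them is accepted, that momentum is negated and the other is transformed by an orthogonal involution. A bounded number of these involutions suffices in every dimension.

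**Lemma 1.** *For every $k\ge3$ there is a set $\mathcal G$ of at most $C$ orthogonal $k\times k$ matrices, containing $I$ and with $g^2=I$ for each $g\in\mathcal G$, such that*
$$\mathrm{Var}_\sigma(f)\le C\sum_{g\in\mathcal G}\|f\circ g-f\|^2\qquad\text{for all }f\in L^2(\sigma).$$
*Each $g$ is a permutation matrix or is block diagonal with blocks of size at most three.*

The augmented target is $\nu=\pi\otimes\sigma\otimes\sigma$. For $h\in\{\pm1,\pm2\}$ and $g\in\mathcal G$, define the moves
$$S_{h,g}(x,u,w)=(x+hu,\,-u,\,gw),\qquad S'_{h,g}(x,u,w)=(x+hw,\,gu,\,-w). \tag{7}$$
Each is a volume-preserving involution.

*Noise-free sampler (one sweep).*

- Go through the moves (7) in a fixed order, and attempt each one twice in succession.
- In an attempt, apply the move to the current state to obtain $(x^*,u^*,w^*)$. Accept this with probability $\min\{1,\pi(x^*)/\pi(x)\}$, and otherwise keep the current state.

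A sweep has $T=16|\mathcal G|\le C$ attempts. Each costs one evaluation of $U$ and $O(k)$ further operations. The repetition deals with moves between points of nearly equal density. Such moves are almost always accepted and so supply little randomness, and the second attempt undoes them.

**Representation with $J^3=I$.** Add uniform variables $j\in\mathbb Z_T$ and $s\in\mathbb Z_3$, and let $J$ increase $s$ by one. Define a single involution $S$, which leaves $s$ unchanged, as follows:

- when $s=0$, apply the move belonging to attempt $j$;
- when $s=1$, replace $j$ by $-j$;
- when $s=2$, replace $j$ by $1-j$.

The last two moves are always accepted. Three iterations therefore carry out one attempt and increase $j$ by one. This is a time-homogeneous GMH sampler with $r=0$ and $J^3=I$. Iterations are counted in this representation below.

### 4.2 Convergence

**Proposition 3.** *Assume (1) and $k\ge3$.*

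*(i) The kernel $K$ of one sweep satisfies*
$$\|Kf\|\le\Big(1-\frac{c}{\kappa^2k}\Big)\|f\|$$
*for every $f\in L^2(\nu)$ with mean zero. Consequently $\tau_n(f)\le C\kappa^2k$ for all $n$ and all nonconstant $f\in L^2(\pi)$.*

*(ii) Let $0<\delta\le1/4$. From any fixed initial state, $W_1(\mathrm{law}(x_n),\pi)\le\delta$ whenever*
$$n\ \ge\ C\Big\{\kappa^2k\log\frac{\kappa k}{\delta}+\kappa|x_0-x_*|^2\Big\}.$$

For bounded $\kappa$, part (i) matches (4) with $r=0$. If also $|x_0-x_*|=O(\sqrt k)$, part (ii) matches (5) jointly in $k$ and $\delta$. Comparison with (6) shows that three is the smallest order of $J$ for which such convergence is possible.

The proof first shows that the acceptance decisions mix the momenta at a rate independent of $k$. It then compares the sampler with a random walk Metropolis chain that has fresh momenta. This division follows the idea of the zig-zag product of graphs (Reingold et al., 2002). An additional difficulty here is that the momenta can only be changed by moves of $x$, whose outcomes may be almost certain.

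## 5 Examples

### 5.1 Sharpness of the constants

Let $\pi=\mathcal N(0,I_k)$ and let $r$ divide $k$. Let $S$ exchange the first $r$ coordinates of $x$ with $\zeta$, and let $J$ shift the coordinates cyclically by $r$ places. There are no rejections, and $U(x_t)$ is a moving sum of $k/r$ independent, identically distributed terms. Hence $\tau_n(U)\to k/r$. Because $\mathrm{Var}(U)=k/2$, equality holds in (3).

Next take $x\in\{0,1\}^k$ with counting measure and $U(x)=s\sum_ix_i$, where $s>0$. Let $r=0$, let $S$ flip the first coordinate, and let $J$ be the cyclic shift. Each bit is updated once in $k$ iterations, by a two-state chain with second eigenvalue $-e^{-s}$. Therefore
$$\tau_n(U)\to k\tanh(s/2),\qquad \mathrm{Var}(U)=\frac{ks^2}{4\cosh^2(s/2)},\qquad \frac{\mathrm{Var}(U)}{\tau_n(U)}\to\frac{s^2}{2\sinh s}.$$
At the maximizing $s$, this shows that $c_*$ cannot be reduced in (2).

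### 5.2 A hierarchical model

Consider the funnel of Neal (2003), in which $v\sim\mathcal N(0,s^2)$ and $z\mid v\sim\mathcal N(0,e^vI_d)$. Its potential is
$$U(v,z)=\frac{v^2}{2s^2}+\frac{d\,v}{2}+\frac{e^{-v}|z|^2}{2}.$$
The last term is independent of $v$, so $\mathrm{Cov}(v,U)=ds^2/2$. With $r=d+1$, inequality (3) gives
$$\liminf_{n\to\infty}\tau_n(v)\ \ge\ \frac{d^2s^2}{2d+5}.$$
This applies to HAMS-A/B with any step size, carryover and constant preconditioner. It also applies to HMC with a constant mass matrix and any fixed number of leapfrog steps. Thus persistent momentum cannot reduce the autocorrelation time of the log variance below order $d$ in this parameterization.

## 6 Conclusion

For GMH with volume-preserving proposals and independent auxiliary variables, the ESS of the potential is limited by a simple count of Gaussian variables and acceptance decisions. On well-conditioned log-concave targets, the decisions alone suffice to attain the optimal order for $r=0$. The construction depends on the freedom, present in the framework of Song and Tan, to use a map $J$ that is not an involution.

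The noise-free sampler establishes what is possible, and we do not propose it for practical use. Its constants have not been optimized. Its autocorrelation bound is $O(\kappa^2k)$, compared with $O(\kappa k)$ for random walk Metropolis (Andrieu et al., 2024). We do not know whether the extra factor of $\kappa$ is necessary.

---

# Supplementary Material

## I Auxiliary results

We use five published results.

**(F1)** (Kassabov, 2007.) Every symmetric group has an explicit generating set of size at most $C$ whose Cayley graph has spectral gap at least $c$. Every irreducible representation occurs in the regular representation. Hence, in any unitary representation, the distance from $f$ to its group average is at most $C\max_g\|gf-f\|$, with the maximum over the generators.

**(F2)** (Lubotzky et al., 1986.) The average over the six rotations by $\pm\arccos(-3/5)$ about the coordinate axes has norm $\sqrt5/3$ on mean-zero functions in $L^2(\mathbb S^2)$.

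**(F3)** (Carlen et al., 2003.) For a pair $e$ of coordinates, let $I-Q_e$ be the projection in $L^2(\sigma)$ that averages over rotations in that coordinate plane. Let $\bar Q$ be the average of $Q_e$ over all pairs. On mean-zero functions,
$$\bar Q\ \ge\ \frac{k+2}{2k(k-1)}\ \ge\ \frac1{2k}.$$

**(F4)** (Bakry and Ledoux, 1996.) Under (1), the $s$-neighborhood of a set $A$ has probability at least $\Phi\{\Phi^{-1}(\pi(A))+s/\sqrt\kappa\}$, where $\Phi$ is the standard normal distribution function. Also, every 1-Lipschitz function has variance at most $\kappa$.

**(F5)** (Lawler and Sokal, 1988.) Let $B$ be a $\pi$-reversible kernel with Dirichlet form $\mathcal E(\varphi)=\langle\varphi,(I-B)\varphi\rangle$. Suppose that $\int_AB(x,A^c)\,\pi(dx)\ge\gamma\,\pi(A)$ whenever $\pi(A)\le v$. Then $\mathcal E(\varphi)\ge\gamma^2\|\varphi\|^2/2$ for all $\varphi\ge0$ with $\pi(\varphi>0)\le v$.

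**Lemma S1.** *For positive semi-definite contractions $A_1,\ldots,A_m$ on a Hilbert space,*
$$\sum_{j=1}^m\langle f,(I-A_j)f\rangle\le m^2\big(\|f\|^2-\|A_m\cdots A_1f\|^2\big).$$

*Proof.* Put $f_0=f$, $f_j=A_jf_{j-1}$ and $d_j^2=\|f_{j-1}\|^2-\|f_j\|^2$. Since $(I-A_j)^2\le I-A_j\le I-A_j^2$, both $\|f_j-f_{j-1}\|$ and $\|(I-A_j)^{1/2}f_{j-1}\|$ are at most $d_j$. Hence $\|(I-A_j)^{1/2}f\|\le d_1+\cdots+d_j$. Apply the Cauchy–Schwarz inequality and sum over $j$. ∎

The next lemma adapts the argument of Andrieu et al. (2024) for Gaussian increments.

**Lemma S2.** *Assume (1) and $k\ge3$. Let $B$ be the Metropolis kernel with proposal $x+u+w$, for independent $u,w\sim\sigma$, and let $\mathcal E$ be its Dirichlet form. Then*
$$\mathrm{Var}(\varphi)\le C\kappa k\,\mathcal E(\varphi). \tag{S1}$$
*If $\varphi\ge0$ has mean one and $t\ge2$, then*
$$\|\varphi\|^2\le C\max\Big(1,\frac{\kappa k}{\log t}\Big)\mathcal E(\varphi)+2t. \tag{S2}$$

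*Proof.* The inner product $u^{\mathrm T}w$ has density proportional to $(1-s^2)^{(k-3)/2}$. It follows that $z=u+w$ has density
$$q(z)\propto|z|^{-1}(4-|z|^2)^{(k-3)/2},\qquad |z|<2,$$
which is nonincreasing in $|z|$. The total variation distance between $q(\cdot-x)$ and $q(\cdot-x')$ is therefore
$$P(|u_1+w_1|\le|x-x'|/2)\le\sqrt k\,|x-x'|,$$
because the density of $u_1$ is at most $\sqrt k$.

For $|z|\le2$, we have $U(x+z)+U(x-z)-2U(x)\le4$. By symmetry of $q$, the acceptance probability from any $x$ is thus at least $2b$, where $b=e^{-2}/4$.

Suppose that $|x-x'|\le b/\sqrt k$, and label the points so that $\pi(x)\ge\pi(x')$. Then $B(x,\cdot)$ and $B(x',\cdot)$ have a common part of mass at least
$$\int\min\{q(y-x),q(y-x')\}\,\min\{1,\pi(y)/\pi(x)\}\,dy\ \ge\ 2b-b=b.$$

Now let $0<\pi(A)\le1/2$. Define
$$A_1=\{x\in A:B(x,A^c)<b/2\},\qquad A_2=\{x\notin A:B(x,A)<b/2\},$$
and let $A_3$ be the rest of the space. By the preceding bound, points of $A_1$ and $A_2$ are more than $b/\sqrt k$ apart. By reversibility, the flow out of $A$ is at least $b\,\pi(A_3)/4$.

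If $\pi(A_1)\le\pi(A)/2$, then $\pi(A_3)\ge\pi(A)/2$. Otherwise apply (F4) to $A_1$, using $\Phi(z+s)-\Phi(z)\ge cs\,\Phi(z)\sqrt{\log\{1/\Phi(z)\}}$ for $z\le0$ and $0<s\le1$. In both cases,
$$\int_AB(x,A^c)\,\pi(dx)\ \ge\ c\,\pi(A)\min\Big\{1,\sqrt{\frac{\log(1/\pi(A))}{\kappa k}}\Big\}.$$

Inequality (S1) follows by applying (F5) to the positive and negative parts of $\varphi$ minus its median. For (S2), apply (F5) to $(\varphi-t)_+$, which is positive with probability at most $1/t$, and use $\varphi^2\le(\varphi-t)_+^2+2t\varphi$. ∎

## II Proofs

### II.1 Proof of Proposition 1

Consider one iteration. Let $z=(y_0,\zeta)$, and let $\tilde z$ be $Sz$ upon acceptance and $z$ upon rejection. Define
$$D=\begin{cases}0,&\text{if }\Delta\le0,\\ \Delta,&\text{if }\Delta>0\text{ and the proposal is accepted},\\ -\Delta/(e^\Delta-1),&\text{if the proposal is rejected}.\end{cases}$$

Because $S$ is a volume-preserving involution, the conditional probabilities of the two points of a pair $\{z,Sz\}$ are proportional to $e^{-G}$. The acceptance step preserves these probabilities, so $\tilde z$ has the same law as $z$. On pairs with equal energies, $D=0$ and $G(\tilde z)=G(z)$. Consider then a pair with energy difference $s>0$.

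**Forward moments.** From the upper point, $D=0$. From the lower point, $D$ has mean
$$se^{-s}-(1-e^{-s})\frac{s}{e^s-1}=0$$
and second moment $s^2/(e^s-1)$. The lower point has conditional probability $1/(1+e^{-s})$. Hence, given the pair, $D$ has second moment $s^2/(2\sinh s)$, and the rejection probability is $\tanh(s/2)$. The former is at most the latter, since $s\le2\sinh(s/2)$. Thus
$$E(D\mid z)=0,\qquad E(D^2)\le\min(p,c_*). \tag{S3}$$

**Backward mean.** If $\tilde z$ is the upper point, it was reached from the lower point, and $G(z)+D=G(\tilde z)$. If $\tilde z$ is the lower point, then $G(z)+D-G(\tilde z)$ equals $s$ with conditional probability $e^{-s}$, and equals $-s/(e^s-1)$ otherwise. In both cases,
$$E\{G(z)+D\mid\tilde z\}=G(\tilde z).$$

Put $M=(|\zeta|^2-r)/2+D$. The noise component of $\tilde z$ is standard normal and independent of $y_1$, and $J$ preserves $H$. Therefore
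$$E\{H(y_0)+M\mid y_1\}=H(y_1). \tag{S4}$$

**Summation.** Let $M_t$ be this variable for iteration $t$, and set $V_t=H(y_0)-E(H)+M_1+\cdots+M_t$. By (S3), $V_t$ is a martingale, and $E(V_n^2)$ is at most the denominator in (2).

Given $y_t$, the next iteration is independent of $V_t$. Induction using (S4) then gives $E(V_t\mid y_t)=H(y_t)-E(H)$. For every $t\le n$, it follows that
$$E\{f(y_t)V_n\}=E\{f(y_t)V_t\}=\mathrm{Cov}(f,H).$$
Hence $\mathrm{Cov}(\hat f,V_n)=\mathrm{Cov}(f,H)$, and the Cauchy–Schwarz inequality gives (2). ∎

### II.2 Proof of Corollary 1

Independence gives $\mathrm{Cov}(f,H)=\mathrm{Cov}(f,U)$, so (3) follows from (2) as $n\to\infty$.

For (4), translate so that $x_*=0$, and let $\psi(x)=x^{\mathrm T}\nabla U(x)$. Integration by parts gives $E(\psi)=k$ and $\mathrm{Cov}(\psi,f)=E(x^{\mathrm T}\nabla f)$ for $f=U$ and $f=\psi$. By (1), $|x|^2\le\kappa\psi(x)$. Hence
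$$\mathrm{Cov}(\psi,U)=k,\qquad\mathrm{Var}(\psi)=k+E(x^{\mathrm T}\nabla^2U\,x)\le(1+\kappa)k.$$
The Cauchy–Schwarz inequality gives $\mathrm{Var}(U)\ge k/(1+\kappa)$. Now take $f=U$ in (3). ∎

### II.3 Proof of Proposition 2

Suppose that $x_n$ takes $N$ values. By Markov's inequality, the balls of radius $2\delta$ around these values contain at least half the mass of $\pi$.

Since $\nabla^2U\le I$, the density $\pi$ is bounded by the maximum of the standard normal density. Each ball therefore has mass at most
$$\frac{(2\delta)^k}{2^{k/2}\,\Gamma(k/2+1)}\le\big(2\delta\sqrt{e/k}\big)^k\le\Big(\frac{4\delta}{\sqrt k}\Big)^k.$$
Thus $2N\ge\{\sqrt k/(4\delta)\}^k$.

Each iteration has at most two outcomes, so $N\le2^n$, which gives (5). In the time-homogeneous case, $y_n$ is obtained from $y_0$ by a word of length at most $2n$ in $S$ and $J$. If both maps are involutions, this word reduces to an alternating one. There are at most $4n+1$ such words, which gives (6). ∎

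### II.4 Proof of Lemma 1

**Choice of $\mathcal G$.** Write each of the three rotations by $\arccos(-3/5)$ in (F2) as a product of two reflections in planes. This gives reflections $\rho_1,\ldots,\rho_6$ of $\mathbb R^3$. By (F2) and Lemma S1, the product of projections
$$A=\prod_{i=1}^6\frac{I+\rho_i}{2}$$
has norm $\lambda<1$ on mean-zero functions in $L^2(\mathbb S^2)$. Here each reflection acts on functions by composition.

Let $\rho_0$ exchange the first two coordinates of $\mathbb R^3$. Choose an orthogonal involution $h_i$ that exchanges the unit normals of $\rho_0$ and $\rho_i$, so that $h_i\rho_0h_i=\rho_i$.

Divide the first $3m$ coordinates of $\mathbb R^k$ into $m=\lfloor k/3\rfloor$ blocks. Let $D_i$ apply $h_i$ in every block and fix the remaining coordinates. Every permutation is a product of two involutions, so we may factor each generator in (F1) in this way. Let $\mathcal G$ consist of these factors, the matrices $D_1,\ldots,D_6$, and $I$.

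**Approximate invariance.** Let $f$ have mean zero, and put $\varepsilon=\max_{g\in\mathcal G}\|f\circ g-f\|$. Let $f_0$ be the average of $f$ over all coordinate permutations. By (F1), $\|f-f_0\|\le C\varepsilon$. Hence every permutation changes $f$ by at most $C\varepsilon$ in norm.

Applying $\rho_0$ in an arbitrary subset of the blocks is a permutation. Its conjugate by $D_i$ applies $\rho_i$ in the same subset, and so also changes $f$ by at most $C\varepsilon$. Averaging over all subsets, and then composing over $i$, gives
$$\|f-A^{\otimes m}f\|\le C\varepsilon.$$

Let $\Pi$ be conditional expectation given the lengths of the blocks and the remaining coordinates. Under this conditioning, the directions of the blocks are independent and uniform on $\mathbb S^2$. Thus $A^{\otimes m}$ fixes the range of $\Pi$ and has norm at most $\lambda$ on its orthogonal complement. It follows that $\|f-\Pi f\|\le C\varepsilon$, and hence
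$$\|f_0-\Pi f_0\|\le C\varepsilon. \tag{S5}$$

**Symmetric functions.** It remains to bound $\|f_0\|$ by the left side of (S5). We expand the square of a sum of projections, a device used by Knabe (1988).

Let $\psi=\bar Q^{-1}f_0$, which is invariant under permutations. By symmetry and (F3), for every pair $e$,
$$\langle f_0,Q_e\psi\rangle=\|f_0\|^2,\qquad\|Q_e\psi\|^2=\langle\psi,\bar Q\psi\rangle\le2k\|f_0\|^2.$$

Suppose that $m\ge2$, so that $k\ge6$. For disjoint pairs $e,e'$, the number $\theta=\langle Q_e\psi,Q_{e'}\psi\rangle$ does not depend on the pairs. It is nonnegative because the projections commute. Two independent uniform pairs intersect with probability $(4k-6)/\{k(k-1)\}\le\min(4/k,3/5)$. Therefore
$$\|f_0\|^2=\|\bar Q\psi\|^2\ \ge\ \frac25\,\theta-\frac4k\cdot2k\|f_0\|^2,$$
which gives $\theta\le23\|f_0\|^2$.

Choose one pair within each block, and let $N$ be the sum of the corresponding $Q_e$. Since $k\le5m$, for every $m\ge1$ we have
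$$\|N\psi\|^2\le\{2km+23m(m-1)\}\|f_0\|^2\le33m^2\|f_0\|^2.$$
Also $N\Pi=0$. Hence
$$m\|f_0\|^2=\langle f_0,N\psi\rangle=\langle f_0-\Pi f_0,N\psi\rangle\le6m\,\|f_0-\Pi f_0\|\,\|f_0\|.$$
With (S5), this gives $\|f_0\|\le C\varepsilon$ and therefore $\|f\|\le C\varepsilon$. ∎

### II.5 Proof of Proposition 3(i)

Call a pair $(x,x')$ *separated* if $|U(x')-U(x)|\ge1/(3\kappa)$. Let $a(x,x')=\min\{1,\pi(x')/\pi(x)\}$ for separated pairs, and let $a(x,x')=0$ otherwise. For a move $S$ in (7), write $x_S$ for the proposed position. Define
$$\mathcal D(f)=\sum_SE_\nu\big\{a(x,x_S)\,(f\circ S-f)^2\big\},$$
with the sum over all moves in (7). Because $\pi(x)a(x,x')$ is symmetric and $a\le1$, we have $\mathcal D(f)\le C\|f\|^2$.

**Step 1: decrease of the norm in a sweep.** Let $P_S$ be the kernel of one attempt. On a two-point orbit of $S$ with energy difference $\Delta$, it is self-adjoint with eigenvalues $1$ and $-e^{-|\Delta|}$. Thus $P_S^2$ is a positive semi-definite contraction, and
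$$\langle f,(I-P_S^2)f\rangle=\tfrac12E_\nu\big\{\min(1,e^{-\Delta})(1-e^{-|\Delta|})(f\circ S-f)^2\big\}.$$
For separated pairs, $1-e^{-|\Delta|}\ge c/\kappa$. Lemma S1 then gives
$$\mathcal D(f)\le C\kappa\big(\|f\|^2-\|Kf\|^2\big). \tag{S6}$$
The same holds for the adjoint $K^*$, which is the product in reverse order.

**Step 2: mixing of the momenta.** For any $x$ and unit vector $u$, condition (1) shows that the two differences $U(x\pm u)-U(x)$ have a sum in $[1/\kappa,1]$. The larger is therefore at least $1/(2\kappa)$. If it is at most $2$, its pair has $a\ge e^{-2}$. If it exceeds $2$, the smaller difference is at most $-1$, and that pair has $a=1$. Hence
$$a(x,x+u)+a(x,x-u)\ge e^{-2}. \tag{S7}$$

Since $S_{h,g}(x,u,w)=S_{h,I}(x,u,gw)$, we have
$$\{f(x,u,w)-f(x,u,gw)\}^2\le2(f\circ S_{h,g}-f)^2(x,u,w)+2(f\circ S_{h,I}-f)^2(x,u,gw).$$
Multiply by $a(x,x+hu)$, sum over $h=\pm1$, and integrate. By (S7) and the invariance of $\sigma$ under $g$,
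$$E_\nu\{f(x,u,w)-f(x,u,gw)\}^2\le C\mathcal D(f).$$
The moves $S'_{h,g}$ give the same bound with the roles of $u$ and $w$ exchanged.

Let $\bar f(x)=E(f\mid x)$. Apply Lemma 1 in each momentum, and use subadditivity of variance for a product measure. This yields
$$\|f-\bar f\|^2\le C\mathcal D(f),\qquad\mathcal D(\bar f)\le2\mathcal D(f)+2\mathcal D(f-\bar f)\le C\mathcal D(f). \tag{S8}$$

**Step 3: pairs that are not separated.** For a function $\varphi$ of $x$, put
$$d(x,x')=\min\{\pi(x),\pi(x')\}\,\{\varphi(x)-\varphi(x')\}^2.$$
Suppose that $(x,x+u)$ is not separated. The second difference $U(x+2u)-2U(x+u)+U(x)$ lies in $[1/\kappa,1]$. Hence $U(x+2u)$ exceeds each of $U(x)$ and $U(x+u)$ by an amount in $[1/(3\kappa),2]$.

Both pairs involving $x+2u$ are therefore separated, and
$$d(x,x+u)\le2e^2\{d(x,x+2u)+d(x+u,x+2u)\}.$$
The moves (7) include steps of lengths one and two. Integrating, and using translation invariance of $dx$, gives
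$$\iint d(x,x+u)\,dx\,\sigma(du)\le C\mathcal D(\varphi). \tag{S9}$$

**Step 4: comparison with Lemma S2.** By (1),
$$U(x+u)+U(x+w)\le U(x)+U(x+u+w)+1.$$
So at least one point $z\in\{x+u,x+w\}$ satisfies $U(z)\le\max\{U(x),U(x+u+w)\}+1/2$. For this point,
$$d(x,x+u+w)\le2e^{1/2}\{d(x,z)+d(z,x+u+w)\}.$$
Bound the right side by its sum over both choices of $z$, and integrate. By (S9), $\mathcal E(\varphi)\le C\mathcal D(\varphi)$. Together with (S8), this gives
$$\|f-\bar f\|^2+\mathcal E(\bar f)\le C\mathcal D(f). \tag{S10}$$

If $f$ has mean zero, then (S1), (S10) and (S6) imply
$$\|f\|^2=\|f-\bar f\|^2+\mathrm{Var}(\bar f)\le C\kappa k\,\mathcal D(f)\le C\kappa^2k\big(\|f\|^2-\|Kf\|^2\big).$$
This is the stated contraction.

Finally, condition on the initial values of $j$ and $s$. Every attempt preserves $\nu$ and is an $L^2$ contraction, and any $t$ consecutive iterations contain at least $t/(3T)-2$ full sweeps. The lag-$t$ autocorrelation of any $f\in L^2(\pi)$ is thus at most $C\exp\{-ct/(\kappa^2k)\}$ in absolute value. Summing over $t$ gives $\tau_n(f)\le C\kappa^2k$. ∎

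### II.6 Proof of Proposition 3(ii)

**Initial states with a density.** We use the spectral profile method (Goel et al., 2006). Let $f$ be a probability density with respect to $\nu$, and put $Z=\|f\|^2$. One sweep replaces $f$ by $K^*f$.

If $Z\ge8$, apply (S2) to $\bar f$ with $t=Z/4$, and then use (S10). This gives
$$Z\le C\max\Big(1,\frac{\kappa k}{\log Z}\Big)\mathcal D(f)+\frac Z2.$$
By (S6), one sweep therefore decreases $\log Z$ by at least
$$\frac c\kappa\min\Big(1,\frac{\log Z}{\kappa k}\Big).$$

Starting from $Z_0$, the decrease has three stages:

- $C\kappa\log Z_0$ sweeps bring $\log Z$ down to $\kappa k$;
- a further $C\kappa^2k\log(\kappa k)$ sweeps bring $Z$ down to $8$;
- by part (i), a further $C\kappa^2k\log(\kappa/\delta)$ sweeps give $\|f-1\|\le\delta/(2\sqrt\kappa)$.

By (F4) and Kantorovich duality, the $x$-marginal is within $\sqrt\kappa\,\|f-1\|$ of $\pi$ in $W_1$. Incomplete sweeps do not increase these norms. The error is therefore at most $\delta/2$ whenever
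$$n\ge C\Big\{\kappa\log Z_0+\kappa^2k\log\frac{\kappa k}{\delta}\Big\}. \tag{S11}$$

**Fixed initial states.** Fix $n$ and the initial state, and put
$$R=|x_0-x_*|,\qquad b=R+2n+3,\qquad\eta=\frac{\delta}{6b^4}.$$
Start a second chain with the same $j$ and $s$. Draw its position uniformly from the ball of radius $\eta$ around $x_0$. Draw its momenta independently and uniformly from the spherical caps of Euclidean radius $\eta$ around $u_0$ and $w_0$.

The ball has volume at least $(2\eta/\sqrt k)^k$. Each cap has probability at least $(\eta/3)^k$, since the sphere can be covered by $(3/\eta)^k$ such caps. By (1), $\pi(x)\ge(7\kappa)^{-k/2}e^{-|x-x_*|^2/2}$. Hence the second chain has
$$\log Z_0\le Ck\log(\kappa k/\eta)+(R+1)^2/2.$$

Under the assumed bound on $n$, we have $R\le n$ and so $b\le6n$. Condition (S11) then follows from
$$n\ge C\Big\{\kappa k\log n+\kappa R^2+\kappa^2k\log\frac{\kappa k}\delta\Big\}.$$
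This holds when the constant in the proposition is large enough. Thus the position $x_n'$ of the second chain has $W_1$ error at most $\delta/2$.

Couple the two chains by using the same uniform variables in their acceptance decisions. Up to time $n$, all positions and proposals lie within distance $b$ of $x_*$, where $|\nabla U|\le b$.

As long as the decisions agree, the same orthogonal maps are applied to the momenta of both chains, so corresponding momenta remain within $\eta$ of each other. Corresponding positions and proposals then remain within $b\eta$, and the acceptance probabilities differ by at most $2b^2\eta$. The probability of any disagreement by time $n$ is at most $2nb^2\eta$. Therefore
$$E|x_n-x_n'|\le b\eta+2b\cdot2nb^2\eta\le3b^4\eta=\delta/2.$$
The triangle inequality for $W_1$ completes the proof. ∎
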